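# Pointwise linear constraints for which Naniewicz's system is solvable in a clamped body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Naniewicz's system for a bounded clamped body with $C^1$ boundary and a strictly monotone, hemicontinuous, coercive constitutive law. Strains and stresses are confined, independently, to fixed subspaces of symmetric matrices. In dimensions two and three we list all pairs of subspaces for which every admissible load has a solution. In every dimension we list the pairs for which, in addition, the reactions of the strain constraint are stress fields.

**1. Introduction.** Naniewicz [9] studied a body whose displacements and stresses are restricted to closed subspaces $K$ and $\Sigma$. He gave a necessary condition on the load, and he proved existence when a certain sum of two subspaces is closed ([9], Proposition 6.1 and Theorem 6.4). We ask for which pointwise constraints of elasticity this hypothesis is true.

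If only the stresses are constrained, two non-trivial cases are classical. In one the stresses are the multiples of an invertible matrix, as for a pressure. In the other they are numerous enough for a Korn inequality to hold. For a clamped body with $C^1$ boundary we prove that there is exactly one further family (Theorem 4.4). It first appears in dimension four. It consists of the spaces of Hermitian forms, for some complex structure, whose values determine a vector up to a phase.

This settles, in every dimension, the problem with two constraints when the reactions are required to be stress fields (Theorem 5.1). In dimensions two and three we remove that requirement and classify all pairs (Theorem 5.4). Other boundary conditions are not treated.

Linear constraints in elasticity, and the ill-posed problems they can cause, were discussed by Pipkin [10]. The closest earlier result is that of Arnold and Falk [1]. For a three-dimensional linear material with constrained strains, they characterized well-posedness by the absence of non-zero singular constraint tensors. Their condition is no longer sufficient in dimension four (Example 6.2).

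On the whole space, an estimate modulo the kernel of a differential operator is equivalent to constancy of the rank of its real symbol; the necessity is due to Guerra and Raiţă [7]. On domains there are results for operators with injective complex symbol [12], of maximal rank [2], and of constant complex rank [6]. For the clamped problem, constant real rank is not sufficient and constant complex rank is not necessary. With two constraints, the test by real frequencies gives a wrong answer already in dimension three (Example 6.3).

We use the classical reduction of boundary value problems to ordinary differential equations on a half-line. It shows that the kernels of the symbol extend to a holomorphic vector bundle. The symmetry of the strain tensor then gives the projectivization of this bundle a second bundle structure. Manifolds with two such structures were classified by Sato [11]; in our case a short Chern class computation suffices. The two algebraic conditions that emerge are known in phase retrieval [13].

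**2. Notations.** The following assumptions are in force throughout.

(A.1) $n\ge2$, $1<p<\infty$, $1/p+1/p'=1$, and $\Omega\subset\mathbb R^n$ is a bounded domain with $C^1$ boundary. By $\mathrm{Sym}$ we denote the real symmetric $n\times n$ matrices with the trace inner product. We put
$$V=W^{1,p}_0(\Omega;\mathbb R^n),\qquad Y=L^p(\Omega;\mathrm{Sym}),\qquad Lu=\tfrac12(\nabla u+\nabla u^T).$$
The norm of $V$ is $\|\nabla u\|_p$. Elements of $V$ are extended by zero to $\mathbb R^n$.

(A.2) For a subspace $S\subset\mathrm{Sym}$ with orthogonal projection $\pi_S$, we put
$$B_S=\pi_SL,\qquad K_S=\{u\in V: B_Su=0\},\qquad \Sigma_S=L^{p'}(\Omega;S)\subset Y^*.$$

(A.3) $R$ and $S$ are subspaces of $\mathrm{Sym}$, and $W=R+S$, $K=K_R$, $\Sigma=\Sigma_S$. Thus the strains lie in $R^\perp$ and the stresses lie in $S$.

(A.4) $A\colon Y^*\to Y$ is strictly monotone and hemicontinuous, and $\langle\sigma,A\sigma\rangle/\|\sigma\|\to\infty$ as $\|\sigma\|\to\infty$.

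We write $b\odot\xi=\frac12(b\xi^T+\xi b^T)$ and $D=-i\nabla$. The product $b\cdot\zeta$ on $\mathbb C^n$ is bilinear. The symbol of $B_S$ is $B_S(\zeta)b=\pi_S(b\odot\zeta)$, so that $B_S=iB_S(D)$. Its kernel is
$$N^c_S(\zeta)=\{b\in\mathbb C^n:\ b\cdot M\zeta=0\ \text{ for all } M\in S\}.$$
For real $\xi$ this is the complexification of $N_S(\xi)=N^c_S(\xi)\cap\mathbb R^n$. Since the matrices are symmetric,
$$b\in N_S(\xi)\iff \xi\in N_S(b).\tag{2.1}$$
Let $d_S=\min_{\xi\ne0}\dim N_S(\xi)$. A real $\xi\neq0$ at which the minimum is attained is called *$S$-generic*. Such vectors form a dense open set.

Besides the Browder–Minty theorem and standard complex geometry, we use two known facts.

(F.1) A Fourier multiplier which is smooth off the origin and homogeneous of degree zero is bounded on $L^p(\mathbb R^n)$ (Mikhlin's theorem).

(F.2) On a bounded Lipschitz domain, the exterior derivative $W_0^{1,p}(\Omega;\Lambda^k)\to L^p(\Omega;\Lambda^{k+1})$ has closed range. See [3] for the divergence and [8], [5] for general $k$.

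**3. The primal problem and the closedness condition.** System (6.1) of [9] reads
$$(u,\sigma)\in K\times\Sigma,\qquad f-L^*\sigma\in K^\perp,\qquad Lu-A\sigma\in\Sigma^\perp.\tag{3.1}$$
It can have a solution only if $f\in L^*\Sigma+K^\perp$. Such loads will be called *admissible*.

DEFINITION 3.1. The pair $(R,S)$ is *solvable* if (3.1) has a solution for every admissible load.

The next lemma is a form of the usual inf-sup principle [4]. Condition (ii) is the closedness hypothesis of [9], Theorem 6.4.

LEMMA 3.2. *The following conditions are equivalent:*

(i) *$(R,S)$ is solvable;*

(ii) *$X=LK+\Sigma^\perp$ is closed in $Y$;*

(iii) *there is a constant $C$ such that*
$$\operatorname{dist}_V(u,K_W)\le C\|B_Su\|_p,\qquad\forall u\in K_R.\tag{3.2}$$

Proof. We have $X=B_S(K)\oplus\Sigma^\perp$, and the kernel of $B_S$ on $K$ is $K_W$. Hence (ii) and (iii) are equivalent by the open mapping theorem.

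Put $\Sigma^0=X^\perp=\{\eta\in\Sigma: L^*\eta\in K^\perp\}$, and let $f\in L^*\sigma_0+K^\perp$ with $\sigma_0\in\Sigma$. Then $\sigma$ is the stress of a solution if and only if $\sigma\in\sigma_0+\Sigma^0$ and $A\sigma\in X$. Monotonicity gives
$$2\langle\sigma-\sigma_0,A\sigma\rangle\ge\langle\sigma,A\sigma\rangle+\langle\sigma-2\sigma_0,A(2\sigma_0)\rangle,$$
so $\eta\mapsto A(\sigma_0+\eta)$ is coercive on $\Sigma^0$. By the Browder–Minty theorem, exactly one $\sigma\in\sigma_0+\Sigma^0$ satisfies $A\sigma\in\overline X$. Thus (ii) implies (i).

Conversely, assume (i) and let $y\in\overline X$. The same theorem, applied on $\Sigma$, gives $\sigma_0\in\Sigma$ with $A\sigma_0-y\in\Sigma^\perp$. Then $A\sigma_0\in\overline X$. By the uniqueness just stated, a solution for $f=L^*\sigma_0$ has stress $\sigma_0$. Hence $A\sigma_0\in X$ and $y\in X$. ■

We now test (3.2) on oscillating fields. Let
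$$U=\{b\in\mathbb C^n: Mb=0\ \text{ for all } M\in R\}.$$

LEMMA 3.3. *If $(R,S)$ is solvable, there is a constant $C$ with the following properties.*

(a) *For every $R$-generic unit vector $\xi$,*
$$\operatorname{dist}(b,N_W(\xi))\le C|B_S(\xi)b|,\qquad\forall b\in N_R(\xi).\tag{3.3}$$

(b) *For all orthonormal $\xi,\nu\in\mathbb R^n$ and all $h\in C_c^\infty((0,\infty);U)$ there is $w\in L^p(\mathbb R;\mathbb C^n)$, vanishing for $t<0$, such that*
$$B_W(\xi+\nu D_t)(h-w)=0\ \text{ in }\mathcal D'(\mathbb R),\qquad \|w\|_p\le C\|B_S(\xi+\nu D_t)h\|_p .$$

Proof. Inequality (3.2) extends to complex fields, and its constant is unchanged by translations and dilations of $\Omega$. Let $x_0$ minimize $x\cdot\nu$ over $\overline\Omega$. The domains $\lambda(\Omega-x_0)$ lie in $H=\{x\cdot\nu>0\}$. Since the boundary is $C^1$, they contain any given compact subset of $H$ when $\lambda$ is large.

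Therefore, for every $u\in C_c^\infty(H;\mathbb C^n)$ with $B_Ru=0$, there is $v\in W^{1,p}(\mathbb R^n;\mathbb C^n)$ with compact support in $\overline H$ such that
$$B_W(u-v)=0\ \text{ in }\mathbb R^n,\qquad\|\nabla v\|_p\le C\|B_Su\|_p.\tag{3.4}$$
Here $C$ does not depend on $\nu$.

We prove (b). Write $x=y+t\nu$ with $y\in\nu^\perp\cong\mathbb R^m$, $m=n-1$. Fix a real radial $\chi\in C_c^\infty(\mathbb R^m)$ with $\int\chi^2=1$. The field
$$u_\varepsilon=\chi(\varepsilon y)e^{i\xi\cdot y}h(t)$$
takes values in $U$, so $B_Ru_\varepsilon=0$. Let $v_\varepsilon$ be given by (3.4), and put $g_\varepsilon=(\xi\cdot D)v_\varepsilon$. Then
$$\varepsilon^{m/p}\|g_\varepsilon\|_p\le C\|\chi\|_p\,\|B_S(\xi+\nu D_t)h\|_p+O(\varepsilon).$$
Define
$$T_\varepsilon g(t)=\varepsilon^m\int\chi(\varepsilon y)e^{-i\xi\cdot y}g(y,t)\,dy.$$
By Hölder's inequality, $\|T_\varepsilon g\|_p\le\|\chi\|_{p'}\,\varepsilon^{m/p}\|g\|_p$. So, along a sequence $\varepsilon\to0$, the functions $T_\varepsilon g_\varepsilon$ converge weakly to some $w$ with the required support and bound. Also $T_\varepsilon(\xi\cdot D)u_\varepsilon\to h$ in $L^p$.

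The field $z_\varepsilon=(\xi\cdot D)u_\varepsilon-g_\varepsilon$ satisfies $B_Wz_\varepsilon=0$ and $\|z_\varepsilon\|_p=O(\varepsilon^{-m/p})$. Apply $T_\varepsilon$ to this equation and integrate by parts in $y$. A derivative falling on $\chi(\varepsilon y)$ produces a factor $\varepsilon$, so
$$\|B_W(\xi+\nu D_t)T_\varepsilon z_\varepsilon\|_p=O(\varepsilon).$$
In the limit we obtain the equation for $h-w$.

For (a), note that $B_R(\cdot)$ has maximal rank at $\xi$. By Cramer's rule there is a polynomial vector $a$ with $B_R(\eta)a(\eta)\equiv0$ and $a(\xi)=b$. After a translation, (3.4) applies to
$$u_\varepsilon=a(D)\big[\chi(\varepsilon x)e^{i\xi\cdot x}\big],$$
where now $m=n$. The same argument, with no variable $t$, gives $w\in\mathbb C^n$ with $B_W(\xi)(b-w)=0$ and $|w|\le C|B_S(\xi)b|$. Taking real parts gives (3.3). ■

Let $\mathbf P$ be the projective space of $\mathbb C^n$. A non-real point of $\mathbf P$ can be written as
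$$[\zeta]=[\xi+\tau\nu],\qquad \xi,\nu\in\mathbb R^n\text{ orthonormal},\quad\operatorname{Im}\tau<0,\tag{3.5}$$
and $(\xi,\nu,\tau)$ can be chosen continuously near any such point. Define
$$\mathcal N_W(\zeta)=\lim_{s\to\tau,\ s\ne\tau}N^c_W(\xi+s\nu)\ \subset\ N^c_W(\zeta).$$
By the Smith normal form of $B_W(\xi+s\nu)$ over $\mathbb C[s]$, this limit exists. It consists of the values $b(\tau)$ of the polynomial solutions of $B_W(\xi+s\nu)b(s)\equiv0$. It depends only on $[\zeta]$, because it is taken along the line joining $[\zeta]$ and $[\bar\zeta]$.

LEMMA 3.4. *Let $(R,S)$ be solvable and let $[\zeta]$ be as in* (3.5). *Let $b(s)$ be a polynomial with values in $U$ such that $B_S(\xi+s\nu)b(s)\equiv0$. If non-real points $[\zeta_j]$ tend to $[\zeta]$, then there are $b_j\in\mathcal N_W(\zeta_j)$ with $b_j\to b(\tau)$.*

Proof. Write $\hat g(s)=\int e^{-ist}g(t)\,dt$. Choose $\phi\in C_c^\infty(0,\infty)$ with $\hat\phi(\tau)=1$, and put $h=b(D_t)\phi$. Then $B_S(\xi+\nu D_t)h=0$.

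Represent $[\zeta_j]$ by $(\xi_j,\nu_j,\tau_j)\to(\xi,\nu,\tau)$. Lemma 3.3(b), applied to $\xi_j,\nu_j,h$, gives $w_j\to0$ in $L^p(0,\infty)$. The function $\hat h-\hat w_j$ is holomorphic for $\operatorname{Im}s<0$, and its value at $s$ lies in $N^c_W(\xi_j+s\nu_j)$. Hence $b_j=\hat h(\tau_j)-\hat w_j(\tau_j)$ lies in $\mathcal N_W(\zeta_j)$. By Hölder's inequality $\hat w_j(\tau_j)\to0$, so $b_j\to\hat h(\tau)=b(\tau)$. ■

**4. The case of unconstrained deformations.** In this section $R=\{0\}$. Thus $K=V$, $W=S$ and $U=\mathbb C^n$.

DEFINITION 4.1. A subspace $S\subset\mathrm{Sym}$ is *regular* if it is of one of the following types:

(I) $S=\{0\}$;

(II) $S=\mathbb RM$ with $\det M\ne0$;

(III) $N_S(\xi)=\{0\}$ for all real $\xi\ne0$;

(IV) there is a real matrix $J$ with $J^2=-I$ such that $N_S(\xi)=\mathbb RJ\xi$ for all real $\xi\ne0$.

Put $q_S(x)=\pi_S(xx^T)$. Then $q_S(x)=q_S(y)$ if and only if $x-y\in N_S(x+y)$. So (III) says that the fibres of $q_S$ are the sets $\{x,-x\}$, and (IV) says that they are the orbits $\{e^{\theta J}x:\theta\in\mathbb R\}$. These are the real and the complex phase retrieval properties of [13].

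PROPOSITION 4.2. *If $S$ is regular, then $(\{0\},S)$ is solvable.*

Proof. We verify (3.2). Type (I) is trivial. For type (II) we have $\operatorname{tr}(M\,Lu)=\operatorname{div}(Mu)$, and (F.2) applies. For type (III) the symbol has a smooth homogeneous left inverse, and (F.1) gives $\|\nabla u\|_p\le C\|B_Su\|_p$.

For type (IV), the maps $B_S(\xi)$ and $E(\xi)\colon b\mapsto\xi\wedge Jb$ have the same one-dimensional kernel for every real $\xi\ne0$. Hence
$$E=(EB_S^\dagger)B_S,\qquad B_S=(B_SE^\dagger)E,$$
where $\dagger$ denotes the Moore–Penrose inverse. The factors in parentheses are smooth and homogeneous of degree zero.

Regard $Ju$ as a 1-form. By (F.1), $\|B_Su\|_p$ and $\|d(Ju)\|_p$ are equivalent seminorms on $V$. In particular $K_S=\{u\in V:d(Ju)=0\}$, and (3.2) follows from (F.2). ■

PROPOSITION 4.3. *Let $(\{0\},S)$ be solvable. Then $\dim N_S(\xi)=d_S$ for all real $\xi\neq0$. Moreover, there is a holomorphic subbundle $\mathcal N$ of $\mathbf P\times\mathbb C^n$, of rank $d_S$, such that $\mathcal N(\zeta)\subset N_S^c(\zeta)$ everywhere, with equality at the real points.*

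Proof. Let $\xi,\xi'$ be unit vectors and $b\in N_S(\xi)$. By (3.3) at $\xi'$,
$$\operatorname{dist}(b,N_S(\xi'))\le C|b|\,|\xi-\xi'|.$$
Thus $\dim N_S$ is lower semicontinuous on the unit sphere. It is also upper semicontinuous, and so it is constant.

The minors of order greater than $n-d_S$ of the symbol vanish on $\mathbb R^n$, hence on $\mathbb C^n$. So the set $O\subset\mathbf P$ on which $\dim N_S^c=d_S$ is the complement of a proper algebraic set. It contains all real points, and $N^c_S$ is holomorphic on it.

Put $\mathcal N=N_S^c$ at real points and $\mathcal N=\mathcal N_S$ at the others. Each line used to define $\mathcal N_S$ contains real points, so all but finitely many of its points lie in $O$. Hence $\dim\mathcal N=d_S$ everywhere, and $\mathcal N=N^c_S$ on $O$.

By Lemma 3.4 and the equality of dimensions, $\mathcal N$ is continuous at non-real points as a map into the Grassmannian. It is therefore continuous on $\mathbf P$ and holomorphic on $O$. By Riemann's extension theorem it is holomorphic on $\mathbf P$. ■

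THEOREM 4.4. *Let* (A.1)–(A.4) *hold. The pair $(\{0\},S)$ is solvable if and only if $S$ is regular.*

Proof. Only the necessity remains. Put $d=d_S$. If $d=n$ we have type (I). If $d=0$ we have type (III) by Proposition 4.3. Let $0<d<n$, and consider the connected compact complex manifold
$$Z=\{([\zeta],[b])\in\mathbf P\times\mathbf P:\ b\in\mathcal N(\zeta)\}.$$

Let $\iota$ interchange the two factors. By (2.1), the analytic set $Z\cap\iota Z$ contains all real points of $Z$. Near a real point of $\mathbf P$, Cramer's rule gives a holomorphic frame of $\mathcal N$ which is real at real points. So $Z$ has a holomorphic chart in which every point with real coordinates is a real point of $Z$. The identity theorem now gives
$$\iota Z=Z.\tag{4.1}$$

*Case $d\ge2$.* Let $H_1,H_2$ be the classes on $Z$ induced by the hyperplane classes of the two factors, and write $\det\mathcal N=\mathcal O(-c)$. The first projection makes $Z$ the bundle of lines in $\mathcal N$. The relative Euler sequence
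$$0\to\mathcal O\to \mathrm{pr}_1^*\mathcal N\otimes\mathrm{pr}_2^*\mathcal O(1)\to T_{Z/\mathbf P}\to0$$
gives
$$c_1(T_Z)=(n-c)H_1+dH_2 .$$
By (4.1), this class is unchanged when $H_1$ and $H_2$ are interchanged. Hence $(n-c-d)(H_1-H_2)=0$. Since $d\geq 2$, a fibre of the first projection contains a line, and on it $H_1$ has degree $0$ and $H_2$ has degree $1$. Therefore $c=n-d$.

Put $r=n-d$. The quotient bundle $Q=\mathcal O^n/\mathcal N$ has rank $r$ and determinant $\mathcal O(r)$. The symbol induces a map $Q\to S_{\mathbb C}\otimes\mathcal O(1)$ which is injective at real points. Its $r$-th exterior power is a non-zero holomorphic map
$$\mathcal O(r)\to\Lambda^rS_{\mathbb C}\otimes\mathcal O(r),$$
that is, a non-zero constant element of $\Lambda^rS_{\mathbb C}$. Consequently $B_S(\zeta)$ has rank $r$ and one and the same image for all complex $\zeta\ne0$.

The tensors $b\odot\zeta$ span $\mathrm{Sym}_{\mathbb C}$, so this image is $S_{\mathbb C}$. Surjectivity of $B_S(\zeta)$ means that $M\zeta\ne0$ for every non-zero $M\in S_{\mathbb C}$. Thus every non-zero element of $S_{\mathbb C}$ is invertible. The determinant has a non-trivial zero on every complex plane of matrices, so $\dim S=1$. This is type (II).

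*Case $d=1$.* Now $Z$ is the graph of a holomorphic map $\mathbf P\to\mathbf P$, which is an involution by (4.1). It is therefore induced by an invertible matrix $J$. It preserves real points, so $J$ can be taken real, and after scaling $J^2=\pm I$. We have $N_S(\xi)=\mathbb RJ\xi$ for real $\xi\neq0$. If $J^2=-I$, this is type (IV).

Let $J^2=I$, with eigenspaces $E_\pm$. Every $\xi\in E_\pm$ lies in $N_S(\xi)$, so all quadratic forms from $S$ vanish on $E_\pm$. By polarization, $E_\pm\subset N_S(\xi)$ for $\xi\in E_\pm$, and so $\dim E_\pm\le1$. Hence $n=2$, and $S$ is spanned by a form which is the product of two independent linear forms. This is type (II). ■

**5. Existence theorems.** The element $f-L^*\sigma\in K^\perp$ in (3.1) is the reaction of the constraint on deformations. We say that *the reactions are stress fields* if $K^\perp=L^*\Sigma_R$. For incompressibility this is the existence of a pressure in $L^{p'}$.

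THEOREM 5.1. *Let* (A.1)–(A.4) *hold, with any $n\ge2$. The following conditions are equivalent:*

(i) *system* (3.1) *has a solution for every admissible load, and the reactions are stress fields;*

(ii) *both $R$ and $R+S$ are regular.*

Proof. The adjoint of $B_R$ has range $L^*\Sigma_R$. By the closed range theorem, the reactions are stress fields if and only if $B_R$ has closed range. By Lemma 3.2 and Theorem 4.4, this means that $R$ is regular.

Assume that $R$ is regular. By the same two results, $W$ is regular if and only if
$$\operatorname{dist}_V(u,K_W)\le C\big(\|B_Ru\|_p+\|B_Su\|_p\big),\qquad\forall u\in V.\tag{5.1}$$
Clearly (5.1) implies (3.2). Conversely, for $u\in V$ choose $u_1\in K_R$ with $\|u-u_1\|_V\le C\|B_Ru\|_p$. Applying (3.2) to $u_1$ gives (5.1). ■

If $R$ is not regular, the problem no longer reduces to the single operator $B_W$ (Example 6.4). Define the closed cone
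$$\Gamma_R=\overline{\{b\odot\xi:\ \xi\text{ is }R\text{-generic},\ b\in N_R(\xi)\}}.$$
Since $N_R$ is continuous on the generic set, any dense set of generic $\xi$ gives the same cone. We need two algebraic lemmas.

LEMMA 5.2. (a) *If $d_R=n-1$, then $\dim R=1$.*

(b) *If $n=3$, $d_W=1$ and $\dim W\ge3$, then the matrices in $W$ have a common real null vector.*

Proof. (a) For $M,M'\in R$ we have $M\xi\wedge M'\xi\equiv0$. If some $M\in R$ has rank at least two, the components of $M\xi$ are coprime, and so every $M'\in R$ is a constant multiple of $M$. Otherwise all non-zero elements of $R$ have rank one and the same range. Being symmetric, they are proportional.

(b) Take three linearly independent quadratic forms from $W$. Their Jacobian vanishes identically, so they map the complex projective plane rationally onto an irreducible curve. This curve is not a line, by linear independence. It is the image of a general line, so it is a smooth conic.

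In a suitable complex basis the three forms therefore satisfy $q_1q_3=q_2^2$. By unique factorization they span the same space as $l^2,lm,m^2$ for independent linear forms $l,m$. Their common kernel is a line invariant under conjugation, so it is spanned by a real vector $\xi_0$.

For real $\xi\notin\mathbb R\xi_0$, the gradients of the three forms at $\xi$ span $\xi_0^\perp$. Thus $N_W(\xi)\subset\mathbb R\xi_0$, with equality because $d_W=1$. Hence $M\xi_0=0$ for all $M\in W$. ■

LEMMA 5.3. *Let $n\le3$. There are finitely many homogeneous polynomial maps $\rho_j\colon\mathbb R^n\to\mathbb R^n$ such that:*

(a) *$\rho_j(\xi)\perp N_R(\xi)$ for every $R$-generic $\xi$;*

(b) *if $b,\xi\in\mathbb R^n$, $\xi\neq0$, and $b\cdot\rho_j(\xi)=0$ for all $j$, then $b\odot\xi\in\Gamma_R$.*

Proof. If $d_R=n$, take no maps. If $d_R=0$, take a constant basis of $\mathbb R^n$.

Let $d_R=n-1$, so that $R=\mathbb RM$. If $M=\pm ee^T$, take $\rho=e$. If $M$ has rank at least two, take $\rho(\xi)=M\xi$. Then (b) needs proof only when $M\xi=0$. In that case choose $\eta$ with $M\eta\ne0$ and $b\cdot M\eta=0$. For $t\ne0$ the vector $\xi+t\eta$ is generic and $b\in N_R(\xi+t\eta)$. Letting $t\to0$ gives (b).

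There remains $n=3$, $d_R=1$. Choose $M_1,M_2\in R$ such that
$$G=\{\xi:M_1\xi\times M_2\xi\ne0\}$$
is non-empty. Let $a(\xi)$ be this vector product divided by the greatest common divisor of its components. Then $N_R(\xi)=\mathbb Ra(\xi)$ on the dense set $G$, and so $a(\xi)\odot\xi\in\Gamma_R$ for every $\xi$.

If $\deg a\le1$, let the $\rho_j$ express the conditions $a(\xi)\times b=0$ and $b\in\operatorname{span}a(\mathbb R^3)$. Property (b) is clear when $a(\xi)\ne0$. If $a(\xi)=0$, then $a$ is linear and $b=a(\eta)$ for some $\eta$. Hence
$$b\odot\xi=\lim_{t\to0}t^{-1}a(\xi+t\eta)\odot(\xi+t\eta)\in\Gamma_R.$$

If $\deg a=2$, take $\rho_j(\xi)=M_j\xi$ for $j=1,2$. Property (b) is clear for $\xi\in G$. The components of $a$ are coprime, so the complement of $G$ lies in finitely many lines. For $\xi\notin G$, the vectors $b$ in (b) form a space of dimension at least two, so those lying in $G$ are dense in it. For such $b$, symmetry gives $\xi\perp M_1b,M_2b$, that is, $\xi\in N_R(b)$. Thus $b\odot\xi\in\Gamma_R$, and (b) follows by closure. ■

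THEOREM 5.4. *Let* (A.1)–(A.4) *hold with $n=2$ or $n=3$, and let $R,S$ be arbitrary. System* (3.1) *has a solution for every admissible load if and only if one of the following conditions holds:*

(i) $\Gamma_R\subset S^\perp$;

(ii) $\Gamma_R\cap S^\perp=\{0\}$;

(iii) *$R=\{0\}$ and $S=\mathbb RM$ with $\det M\ne0$.*

*In case* (i), *$B_Su=0$ for all $u\in K$. In case* (ii), *$\|\nabla u\|_p\le C\|B_Su\|_p$ for all $u\in K$.*

Proof. *Sufficiency.* For $u\in K$, the Fourier transform satisfies $\hat u(\xi)\in N_R^c(\xi)$. In case (i) this gives $B_Su=0$, so (3.2) holds. Case (iii) is contained in Proposition 4.2.

In case (ii), Lemma 5.3(b) shows that the map
$$b\mapsto\big(B_S(\xi)b,\ (\rho_j(\xi)\cdot b)_j\big)$$
is injective for every real unit vector $\xi$. It therefore has a left inverse depending smoothly on $\xi$. By Lemma 5.3(a), $\rho_j\cdot\hat u=0$ almost everywhere. So $\nabla u$ is obtained from $B_Su$ by a multiplier as in (F.1). This proves the stated inequality, and hence (3.2).

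*Necessity.* Let $(R,S)$ be solvable. If $d_W=d_R$, then $N_W(\xi)=N_R(\xi)$ on a dense open set, and (i) holds. If $d_W=0$, then (3.3) gives $|P|\le C|\pi_SP|$ for $P\in\Gamma_R$, and (ii) holds.

Let $0<d_W<d_R$. If $d_R=n$, then $R=\{0\}$, and $S$ is of type (II) or (IV) by Theorem 4.4. Type (IV) requires even $n$. For $n=2$ it consists of the multiples of one definite form. Thus (iii) holds.

It remains to exclude the case
$$n=3,\qquad d_R=2,\qquad d_W=1.\tag{5.2}$$
Here $R=\mathbb RM$ by Lemma 5.2(a). Let $\xi$ be a unit vector generic for both $R$ and $W$. Choose a unit vector $b\in N_R(\xi)$ orthogonal to $N_W(\xi)$. By (3.3),
$$|B_S(\xi)b|\ge1/C.\tag{5.3}$$
Such $\xi$ are dense in the sphere, so the matrices in $W$ have no common real null vector. By Lemma 5.2(b), $W=\operatorname{span}(M,M')$ for some $M'$.

Since $b\cdot M\xi=0$, inequality (5.3) gives $|b\cdot(M'-\lambda M)\xi|\ge c>0$, with $c$ independent of $\xi$ and of $\lambda\in\mathbb R$. By density,
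$$|(M'-\lambda M)\xi|\ge c|\xi|,\qquad\forall\lambda\in\mathbb R,\ \forall\xi\in\mathbb R^3.$$
Thus $M'$ is invertible. For $T=(M')^{-1}M\ne0$, the inverse $(I-\lambda T)^{-1}$ exists and is bounded for real $\lambda$. It follows that $T$ has no non-zero real eigenvalue. It is not nilpotent either, since then $(I-\lambda T)^{-1}$ would be a non-constant polynomial. Its eigenvalues are therefore $0,\mu,\bar\mu$ with $\mu\notin\mathbb R$.

Let $e\in\mathbb R^3$ and $z\in\mathbb C^3$ be eigenvectors for $0$ and $\mu$, so that
$$Me=0,\qquad Mz=\mu M'z.$$
Then $e\cdot M'z=\mu^{-1}e\cdot Mz=0$, and likewise $e\cdot M'\bar z=0$. Since $e,z,\bar z$ form a basis and $M'e\neq 0$, we obtain
$$e\cdot M'e\ne0.\tag{5.4}$$

Moreover, $e\in U$, and $B_S(\zeta)e=0$ for all $\zeta\in\operatorname{span}(z,\bar z)$. Apply Lemma 3.4 at the non-real point $[z]$, with $b(s)\equiv e$ and $\zeta_j=z+e/j$. We get $b_j\in N^c_W(\zeta_j)$ with $b_j\to e$. But
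$$0=b_j\cdot(M'-\mu^{-1}M)\zeta_j=j^{-1}\,b_j\cdot M'e .$$
Hence $b_j\cdot M'e=0$ for all $j$, and the limit contradicts (5.4). ■

Remark 5.5. The sufficiency parts of Theorems 4.4, 5.1 and 5.4 hold, with the same proofs, on bounded Lipschitz domains. The $C^1$ assumption is used only in Lemma 3.3. For $n\ge4$ we have not classified the solvable pairs in which $R$ is not regular.

**6. Examples.**

EXAMPLE 6.1. Let $n=3$. The tensors $b\odot\xi$ are exactly the symmetric matrices with middle eigenvalue $\lambda_2=0$. The function $\lambda_2$ is odd and continuous, so it has a non-trivial zero on every plane in $\mathrm{Sym}$. The regular subspaces are therefore
$$\{0\},\qquad \mathbb RM\ \ (\det M\ne0),\qquad M^\perp\ \ (\lambda_2(M)\ne0),\qquad \mathrm{Sym}.$$
In particular, suppose that the deformations are unconstrained and the stresses are confined to a subspace of dimension $2$, $3$ or $4$. Then some admissible load has no solution, whatever the law $A$ satisfying (A.4).

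EXAMPLE 6.2. Let $\mathbb F$ be the real numbers, the complex numbers, the quaternions or the octonions, of dimension $k=1,2,4,8$. Let $n=2k$, and let $S$ be spanned by the $k+1$ components of the Hopf map
$$\mathbb F^2\ni(x,y)\mapsto(|x|^2-|y|^2,\ 2x\bar y).$$
This map is a submersion off the origin. So in all four cases every non-zero element of $S$ is invertible, and $\dim N_S(\xi)=k-1$ for all real $\xi\ne0$.

For $k=1$ the space is of type (III). For $k=2$ it is of type (IV). In the latter case the complex symbol does not have constant rank, because $S_{\mathbb C}$ contains non-zero singular matrices.

A regular space has $d_S\in\{0,1,n-1,n\}$. Hence $S$ is not regular for $k=4$ or $k=8$. For the same reason, no two-dimensional subspace of the space with $k=2$ is regular. So in dimension four, neither constant real rank nor the absence of singular tensors implies solvability.

EXAMPLE 6.3. Let $n=3$, $R=\mathbb RM$ and $S=\mathbb RM'$, where
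$$M=\begin{pmatrix}1&0&0\\0&-1&0\\0&0&0\end{pmatrix},\qquad M'=\begin{pmatrix}0&1&0\\1&0&0\\0&0&1\end{pmatrix}.$$
Since $(M'-\lambda M)^2=\operatorname{diag}(1+\lambda^2,1+\lambda^2,1)$, we have $\operatorname{dist}(M'\xi,\mathbb RM\xi)\ge|\xi|$. Thus the real-frequency condition (3.3) holds. Nevertheless the pair satisfies (5.2), so it is not solvable. The obstruction comes from the boundary, through Lemma 3.4.

EXAMPLE 6.4. Let $n=3$, $R=\operatorname{span}(e_1\odot e_1,\,e_2\odot e_2)$ and $S=e_3\odot\mathbb R^3$. The body has two families of inextensible fibres. Here $\Gamma_R=S$, so the pair is solvable by Theorem 5.4(ii). On the other hand, $\dim R=2$ and $(R+S)^\perp=\mathbb R\,e_1\odot e_2$. By Example 6.1, none of $R$, $S$ and $R+S$ is regular.
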